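\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\la{\langle}\def\ra{\rangle}\def\R{\mathbb R}\def\C{\mathbb C}
\def\eps{\varepsilon}\def\ph{\varphi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf On the Best Parameter of Strong Quasiconvexity of Norms}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract.} Let $0<\sigma\le1$, and let $X$ be a real normed space of dimension at least two whose modulus of convexity is at least $\sigma\eps^2/8$. Nam and Sharkansky showed that the norm of $X$ is strongly quasiconvex on the unit ball with parameter $\sigma/2$. We determine, for every $\sigma$, the largest parameter $s(\sigma)$ that is valid for all such spaces. It satisfies $0.9\,\sigma<s(\sigma)<\sigma$ for $\sigma<1$, and $0.9$ cannot be replaced by $0.93$. The extremal space is a plane $E_\sigma$ whose unit ball is a square with curved sides. For $\sigma\le1/16$ there are also infinite-dimensional extremal spaces. The proof rests on a comparison theorem: $X$ satisfies the assumed bound if and only if the span of any two of its vectors admits a linear contraction into $E_\sigma$ that preserves the norms of both.}

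\section{Introduction and Preliminaries}

Strong quasiconvexity, which goes back to Polyak \cite{P}, provides quadratic growth and linearly convergent algorithms for functions that need not be strongly convex; see \cite{GLM,Lara}. Its basic example is the Euclidean norm on a bounded convex set \cite{J}. The estimates that it yields depend on the parameter in the following definition.

\begin{definition}
Let $\mu\ge0$. A real function $f$ on a convex subset $\Omega$ of a normed space is $\mu$-\emph{quasiconvex} if
\[
f(\lambda x+(1-\lambda)y)\le\max\{f(x),f(y)\}-\frac\mu2\lambda(1-\lambda)\|x-y\|^2\qquad(x,y\in\Omega,\ 0<\lambda<1).
\]
It is \emph{strongly quasiconvex} if this holds with some $\mu>0$. We write $\sigma_*(X)$ for the largest $\mu$ such that the norm of $X$ is $\mu$-quasiconvex on the closed unit ball $B_X$.
\end{definition}

Nam and Sharkansky \cite{NS} related $\sigma_*(X)$ to the modulus of convexity
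\[
\delta_X(\eps)=\inf\Big\{1-\Big\|\frac{x+y}2\Big\|\;:\;x,y\in B_X,\ \|x-y\|\ge\eps\Big\}
\]
through the assumption
\begin{equation}\tag{A$_\sigma$}\label{A}
\delta_X(\eps)\ge\frac\sigma8\eps^2\quad\text{for all }\eps\in[0,2].
\end{equation}
They proved that \eqref{A} implies $\sigma_*(X)\ge\sigma/2$, and that $\sigma_*(X)\ge\sigma$ implies \eqref{A}; see \cite[Theorems 3.6 and 3.3]{NS}. A factor of two separates these statements. Nothing is lost in Hilbert spaces or in $L^p$ with $1<p\le2$, by the inequalities in \cite{BCL}, so one might expect the factor to be removable.

We show that most of it can be removed, but not all, by computing
\[
s(\sigma)=\inf\{\sigma_*(X)\;:\;X\text{ satisfies \eqref{A}}\}.
\]
Only $\sigma\le1$ can occur, by Nordlander's inequality $\delta_X(\eps)\le1-\sqrt{1-\eps^2/4}$ \cite{N}. The answer involves the unique pair of continuous functions $r,\gamma$ on $[0,\pi/4]$ with $0\le\gamma(\theta)\le\theta$ and
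\begin{equation}\label{sys}
r(\theta)=\exp\int_0^\theta\tan\big(t-\gamma(t)\big)\,dt,\qquad
\int_0^{\gamma(\theta)}r(t)^2\,dt=\sigma\int_0^\theta r(t)^2\,dt.
\end{equation}
Our main result, Theorem~\ref{main}, states that
\[
s(\sigma)=\frac{1-\tan\big(\pi/4-\gamma(\pi/4)\big)}{r(\pi/4)^2}\qquad(0<\sigma\le1).
\]
The infimum is attained by a normed plane $E_\sigma$ whose unit circle has polar radius $r$. These planes interpolate between $\ell_\infty^2$ and $\ell_2^2$. Among the spaces satisfying \eqref{A}, the plane $E_\sigma$ also has the smallest modulus of convexity and the largest modulus of smoothness at every scale.

Several other forms of quadratic uniform convexity are known to be equivalent to \eqref{A} up to changes of constants; see \cite{BCL,BGHV,KAP,M}. Long and Nam \cite{LN} continued the study of norms begun in \cite{NS}. Their Proposition~2.2 passes from midpoints to all $\lambda$ without loss, but it assumes strong midpoint \emph{convexity}, which no norm has on a ball. First-order characterizations of strong quasiconvexity appear in \cite{HL,MA,VNC}, and we use a special case of them. To our knowledge, the value of $s(\sigma)$ for $\sigma<1$, and even the inequality $s(\sigma)<\sigma$, were not known. Our comparison argument is modeled on Blaschke's rolling theorem \cite{B}; for classical notions of curvature in normed planes, see \cite{Pe}.

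Section 2 shows that \eqref{A} is equivalent to a curvature bound with the same constant. Section 3 constructs $E_\sigma$, and Section 4 proves the comparison theorem. Section 5 computes $s(\sigma)$. Section 6 gives estimates and infinite-dimensional examples.

All normed spaces are real and have dimension at least two. Completeness and smoothness are not assumed. A functional $x^*$ \emph{norms} a unit vector $x$ if $\|x^*\|=x^*(x)=1$. On $\C=\R^2$, the symbols $|\cdot|$ and $\la\cdot,\cdot\ra$ denote the Euclidean norm and inner product. We use the modulus of smoothness $\rho_X(\tau)=\sup\{\frac12\|x+\tau y\|+\frac12\|x-\tau y\|-1: x,y\in B_X\}$ and Lindenstrauss's formula \cite{Li}
\begin{equation}\label{lind}
\rho_{X^*}(\tau)=\sup_{0\le\eps\le2}\Big(\frac{\tau\eps}2-\delta_X(\eps)\Big)\qquad(\tau>0).
\end{equation}

\section{Curvature and the Modulus of Convexity}

In this section, we replace \eqref{A} by a differential inequality. Identify a normed plane linearly with $\C$, and let $h(n)=\max\{\la x,e^{in}\ra:\|x\|\le1\}$. If $h\in C^{1,1}$, put
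\[
\Lambda(n)=h(n)\big(h(n)+h''(n)\big)\|ie^{in}\|^2.
\]
The second derivative of the dual norm at $ce^{in}$, $c>0$, in a direction $q$ is $(h+h'')(n)\la q,ie^{in}\ra^2/c$. Hence, for linearly independent functionals $u,q$, the function $A(t)=\|u+tq\|$ satisfies
\begin{equation}\label{AA}
A(t)A''(t)=\Lambda(n_t)\,q(w_t)^2\quad\text{for almost every }t,
\end{equation}
where $n_t$ is the polar angle of $u+tq$ and $w_t$ is a unit vector in its kernel.

\begin{definition}
A normed plane has \emph{curvature at least} $\sigma>0$ if $h\in C^{1,1}$ and $\Lambda\le1/\sigma$ almost everywhere.
\end{definition}

By \eqref{AA}, this property does not depend on the identification with $\C$. It implies strict convexity, since $h$ is differentiable.

\begin{lemma}\label{taylor}
Consider a normed plane with curvature at least $\sigma\in(0,1]$. Let $u$ norm a unit vector $x$, let $q$ be a functional of norm one, and let $\|y\|\le1$. With $m=q(x)$ and $d=q(y-x)$, we have
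\[
1-u(y)\ge\frac{\sigma d^2}2+\frac{\sigma^2md^3}6+\frac{\sigma^2d^4}{24}.
\]
\end{lemma}
\begin{proof}
The inequality is trivial for $d=0$ and is unchanged when $q$ is replaced by $-q$. By continuity, we may therefore assume that $u,q$ are independent and that $b=q(y)$ satisfies $m<b<1$. For $-1\le\xi\le b$, define
\[
\Phi(\xi)=\sigma\int_\xi^b(b-t)e^{\sigma(t^2-\xi^2)/2}\,dt,\qquad G(\xi)=b-\xi+\xi\Phi(\xi).
\]
Then $\Phi'=-\sigma G$. Since $|\xi|e^{-\sigma\xi^2/2}\le e^{-\sigma/2}$, we have $|\xi|\Phi(\xi)\le\sigma(b-\xi)^2/2\le b-\xi$. Thus $G\ge0$.

Let $A(t)=\|u+tq\|$. We have $A'(0)=m$ and $A'(t)\to1$ as $t\to\infty$, so $A'(t_1)=b$ for some $t_1>0$. On $[0,t_1]$, the Lipschitz function $V(t)=A(t)-tb-A(t)\Phi(A'(t))$ satisfies
\[
V'=-G(A')(1-\sigma AA'')\le0
\]
almost everywhere, by \eqref{AA}. Therefore
\[
u(y)\le A(t_1)-t_1b=V(t_1)\le V(0)=1-\sigma\int_0^d(d-t)e^{\sigma(mt+t^2/2)}\,dt.
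\]
The conclusion follows from $e^\xi\ge1+\xi$.
\end{proof}

Figiel \cite{F} proved that $\delta_X(\eps)/\eps^2$ is increasing up to a constant factor. We need the following statement, in which no factor is lost.

\begin{theorem}\label{local}
For a normed space $X$ and $0<\sigma\le1$, the following are equivalent:
\begin{itemize}
\item[\rm(a)] $X$ satisfies \eqref{A}.
\item[\rm(b)] $\liminf_{\eps\to0^+}8\delta_X(\eps)/\eps^2\ge\sigma$.
\item[\rm(c)] Every two-dimensional subspace of $X$ has curvature at least $\sigma$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (a) implies (b). Assume (b), and fix a two-dimensional subspace $Z$ and $0<\sigma'<\sigma$. The function $\delta_Z\ge\delta_X$ is nondecreasing, so \eqref{lind} gives
\[
\|u+\tau q\|+\|u-\tau q\|-2\le\tau^2/\sigma'
\]
for all unit $u,q\in Z^*$ and all sufficiently small $\tau$. The dual norm is thus convex with second differences of order $\tau^2$, and hence is locally $C^{1,1}$ away from the origin. Where $h''(n)$ exists, take $u=e^{in}/h(n)$ and let $\tau\to0$ to get $h(h+h'')\la q,ie^{in}\ra^2\le1/\sigma'$. Maximizing over $q$ and letting $\sigma'\to\sigma$ proves (c).

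Now assume (c), and suppose that (a) fails. Then there are $z\in X$, a unit vector $v$ and $a\in(0,1]$ such that $\|z\pm av\|\le1$ and
\[
\delta:=1-\|z\|<c:=\sigma a^2/2.
\]
We work in a plane containing $z$ and $v$. Let $u$ norm $\hat z=z/\|z\|$, and let $q$ norm $v$. After changing the signs of $v$ and $q$ if necessary, $m=q(\hat z)\ge0$. Put $M=\sigma m^2\le1$. Apply Lemma~\ref{taylor} at $\hat z$ with $y=z\pm av$, so that $d=\pm a-\delta m$. Averaging the two inequalities and discarding the term $M^2\delta^4/24$ gives
\[
\delta\ge c+\frac M2(c-\delta)^2+c^2\Big(\frac16-\frac M2\Big)+M\delta^2\Big(\frac c2-\frac{M\delta}6\Big).
\]
Since $\delta<c$, we must have $M>1/3$. It follows that
\[
1\ge q(z+av)>(1-a^2/2)/\sqrt3+a.
\]
The last expression increases on $[0,1]$ and exceeds $1$ at $a=1/2$. Hence $a<1/2$ and $\delta<\sigma/8$.

Let $\alpha=u(v)$. For $y=z+av$ we have $d\ge0$, so the lemma gives
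\[
\delta-a\alpha\ge\sigma(a-\delta m)^2/2\ge c-\sigma a\delta m.
\]
Thus $\alpha\le\sigma\delta m\le\sigma^2m/8$. Next apply the lemma at $v$, with $y=\hat z$ and the roles of $u,q$ exchanged:
\[
1-m\ge\frac\sigma2(1-\alpha)^2\Big(1+\frac{\sigma\alpha(1-\alpha)}3+\frac{\sigma(1-\alpha)^2}{12}\Big).
\]
If $\alpha\ge0$, the right side is at least $\sigma/2-\sigma\alpha$. If $-1\le\alpha<0$, it is at least $\frac\sigma2(1-\alpha)^2(1-\alpha^2/3)\ge\sigma/2$. In both cases $1-m\ge\sigma/2-\sigma^3m/8$, that is, $m\le(1+\sigma/2+\sigma^2/4)^{-1}$. However,
\[
\Big(1+\frac\sigma2+\frac{\sigma^2}4\Big)^2-3\sigma=\Big(1-\sigma-\frac{\sigma^2}8\Big)^2+\frac{3\sigma^4}{64}>0.
\]
This gives $M<1/3$, a contradiction.
\end{proof}

\section{Squares of Constant Curvature}

In this section, we construct the extremal planes. We also allow $\sigma=0$.

\begin{proposition}\label{exist}
For every $\sigma\in[0,1]$, system \eqref{sys} has a unique continuous solution with $0\le\gamma(\theta)\le\theta$. The functions $r,\gamma$ and their first derivatives in $\theta$ are jointly continuous in $(\sigma,\theta)$.
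\end{proposition}
\begin{proof}
Let $\Gamma$ be the set of continuous $\gamma$ on $[0,\pi/4]$ with $0\le\gamma(\theta)\le\theta$, equipped with the uniform metric. For $\gamma\in\Gamma$, define $r$ by the first equation in \eqref{sys}. Then $r$ is nondecreasing and $1\le r(\theta)\le1/\cos\theta$. Define $g=\mathcal M_\sigma\gamma(\theta)$ by $\int_0^gr^2=\sigma\int_0^\theta r^2$. We have $\mathcal M_\sigma\gamma\in\Gamma$ and $g\le\sigma\tan\theta\le\sigma$.

Let $\gamma$ move along a segment $\gamma_0+\lambda(\gamma_1-\gamma_0)$ in $\Gamma$, and put $\ell=\partial_\lambda\log r^2$. The oscillation of $\ell$ on $[0,\pi/4]$ is at most $2\|\gamma_1-\gamma_0\|_\infty\int_0^{\pi/4}\sec^2t\,dt=2\|\gamma_1-\gamma_0\|_\infty$. Differentiation gives
\[
r(g)^2\,\partial_\lambda g=\sigma\int_g^\theta\ell r^2-(1-\sigma)\int_0^g\ell r^2.
\]
The two weights on the right have the same total mass $(1-\sigma)\int_0^gr^2\le(1-\sigma)g\,r(g)^2$. Hence
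\[
|\partial_\lambda g|\le2\sigma(1-\sigma)\|\gamma_1-\gamma_0\|_\infty\le\tfrac12\|\gamma_1-\gamma_0\|_\infty.
\]
So $\mathcal M_\sigma$ is a $\frac12$-contraction that depends continuously on $\sigma$. It has a unique fixed point, which is continuous in $\sigma$. The remaining claim follows from
\begin{equation}\label{ode}
r'(\theta)=r(\theta)\tan(\theta-\gamma(\theta)),\qquad\gamma'(\theta)=\frac{\sigma\, r(\theta)^2}{r(\gamma(\theta))^2}.\qedhere
\end{equation}
\end{proof}

Extend $r$ evenly and $\gamma$ oddly to $I=[-\pi/4,\pi/4]$, and write
\[
\eta(\theta)=\theta-\gamma(\theta),\qquad H=r\cos\eta,\qquad z(\theta)=r(\theta)e^{i\theta},\qquad z^*(\theta)=\frac{e^{i\gamma(\theta)}}{H(\theta)}.
\]
Then $\la z^*,z\ra=1$, and
\begin{equation}\label{der}
z'=\frac{r^2}{H}\,ie^{i\gamma},\qquad (z^*)'=\frac{\gamma'}{H^2}\,iz.
\end{equation}
The first identity comes from \eqref{ode}. For the second, note that $\la(z^*)',z\ra=0$ and $\la(z^*)',ie^{i\gamma}\ra=\gamma'/H$.

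The arcs $\pm z(I)$ and $\pm iz(I)$, which we call \emph{sides}, form a closed curve. The outer normal at $z(\theta)$ has angle $\gamma(\theta)$. This angle is nondecreasing along each side and jumps by $2\eta(\pi/4)\ge0$ at each vertex. The curve therefore bounds a symmetric convex body $Q_\sigma$.

\begin{definition}
$E_\sigma$ is the normed plane with unit ball $Q_\sigma$.
\end{definition}

Thus $E_0=\ell_\infty^2$ and $E_1=\ell_2^2$. The vector $z^*(\theta)$ norms $z(\theta)$, and
\begin{equation}\label{Q}
Q_\sigma=\{y\;:\;|\la z^*(\theta),y\ra|\le1\text{ and }|\la iz^*(\theta),y\ra|\le1\text{ for all }\theta\in I\}.
\end{equation}

\begin{proposition}\label{model}
For $0<\sigma\le1$, the plane $E_\sigma$ has $\Lambda=1/\sigma$ at the normals to its sides, and it satisfies \eqref{A}.
\end{proposition}
\begin{proof}
For $n=\gamma(\theta)$ we have $h(n)=H(\theta)$ and $\|ie^{in}\|=1/r(n)$. By \eqref{ode} and \eqref{der}, the Euclidean radius of curvature is
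\begin{equation}\label{k}
k(n):=h(n)+h''(n)=\frac{|z'(\theta)|}{\gamma'(\theta)}=\frac{r(n)^2}{\sigma h(n)}.
\end{equation}
Hence $\Lambda(n)=1/\sigma$. Inside the normal cones of the vertices, $\Lambda=0$. Since $h$ is $C^1$ and piecewise $C^2$, Theorem~\ref{local} applies.
\end{proof}

\begin{lemma}\label{est}
For $0\le\sigma\le1$ and $0\le\theta\le\pi/4$, we have $r(\theta)\le(\cos\theta)^{\sigma-1}$ and
\[
(1-\sigma)\Big(1-\frac8\pi\sigma(1-\sigma)\theta^2\Big)\le\eta'(\theta)\le1-\sigma,\qquad
\frac67(1-\sigma)\theta\le\eta(\theta)\le(1-\sigma)\theta.
\]
In particular, $0\le\gamma'<1$ on $I$ when $\sigma<1$.
\end{lemma}
\begin{proof}
By \eqref{ode}, $\gamma'\ge\sigma$. This gives the upper bounds on $\eta'$ and $\eta$, and also $r'/r\le(1-\sigma)\tan\theta$. Thus $r(\theta)/r(\ph)\le(\cos\ph/\cos\theta)^{1-\sigma}$ for $0\le\ph\le\theta$. Moreover,
\[
\frac{\cos^2\sigma\theta}{\cos^2\theta}-1=\frac{\sin((1-\sigma)\theta)\sin((1+\sigma)\theta)}{\cos^2\theta}\le2(1-\sigma)\theta\tan\theta\le\frac8\pi(1-\sigma)\theta^2.
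\]
Since $\gamma(\theta)\ge\sigma\theta$, Bernoulli's inequality yields $\gamma'\le\sigma\big(1+\frac8\pi(1-\sigma)^2\theta^2\big)$, which is the lower bound on $\eta'$. Integrating it gives $\eta(\theta)\ge(1-\sigma)(1-\pi/24)\theta$, and $1-\pi/24>6/7$.
\end{proof}

\section{A Comparison Theorem for Normed Spaces}

Any two nonparallel pairs of supporting lines enclose the unit ball of a normed plane in a parallelogram. In this section, we show that under \eqref{A} the parallelogram can be replaced by a linear image of $Q_\sigma$. We begin with a single side.

\begin{lemma}\label{roll}
Let $Z$ be a normed plane with curvature at least $\sigma$, let $0<\kappa<1$, and let $z,z^*$ refer to $E_\kappa$. Let $T\colon Z\to E_\kappa$ be a linear bijection with $\kappa\|T\|^2<\sigma$, and put $K=T(B_Z)$. Suppose that $z(\theta_0)\in K$ and $\max_K\la z^*(\theta_0),\cdot\ra=1$ for some $\theta_0\in I$. Then $\max_K\la z^*(\theta),\cdot\ra<1$ for all $\theta\in I\setminus\{\theta_0\}$.
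\end{lemma}
\begin{proof}
Let $A(t)$ and $B(t)$ be the maxima of $\la1+it,\cdot\ra$ on $K$ and on $Q_\kappa$, respectively. We consider $t=\tan\gamma(\theta)$ with $\theta\in I$, so $|t|<1$. Put $D=B-A$ and $t_0=\tan\gamma(\theta_0)$. We must show that $D(t)>0$ for $t\ne t_0$, and by reflection it suffices to treat $t>t_0$.

By \eqref{AA} and Proposition~\ref{model}, $B''$ is continuous and positive, and almost everywhere
\begin{equation}\label{AB}
\sigma AA''\le\|T^{-1}(i-t)\|_Z^{-2}\le\|T\|^2\,\|i-t\|_{E_\kappa}^{-2}=\kappa\|T\|^2BB''.
\end{equation}
Both $A$ and $B$ dominate the affine function $L(t)=\la1+it,z(\theta_0)\ra$ and agree with it at $t_0$. Thus $D(t_0)=D'(t_0)=0$. By \eqref{AB}, $D''>0$ almost everywhere near $t_0$, so $D>0$ immediately to the right of $t_0$.

Suppose that $D$ has a first zero $t_1=\tan\gamma(\theta_1)>t_0$. We use the Green function argument of Hartman and Wintner \cite{HW}. Since $L(t_1)\ge0$, on $(t_0,t_1)$ we have
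\[
A(t)\ge L(t)\ge B(t_0)\frac{t_1-t}{t_1-t_0},\qquad -D''\le\frac{BB''}A-B''=\frac{B''}AD.
\]
The Dirichlet Green function of $-d^2/dt^2$ on $[t_0,t_1]$ with pole $t$ is nonnegative and at most $(t-t_0)(t_1-t)/(t_1-t_0)$. Evaluating $D$ at a maximum point in $[t_0,t_1]$ and dividing by that maximum, we obtain
\[
1\le\frac1{B(t_0)}\int_{t_0}^{t_1}(t-t_0)B''(t)\,dt=1-\frac{\la1+it_0,z(\theta_1)\ra}{B(t_0)}.
\]
The last inner product is positive because $|t_0|<1$ and $|\theta_1|\le\pi/4$. This is a contradiction.
\end{proof}

\begin{theorem}\label{comp}
Let $X$ satisfy \eqref{A}, where $0<\sigma\le1$. Let $x,v$ be linearly independent unit vectors normed by $x^*,v^*$, and let $Z$ be their span. Then there are $\theta,\ph\in I$ and a linear bijection $T\colon Z\to E_\sigma$ such that $\|T\|\le1$ and
\begin{equation}\label{touch}
Tx=z(\theta),\quad Tv=iz(\ph),\quad x^*|_Z=\la z^*(\theta),T\,\cdot\ra,\quad v^*|_Z=\la iz^*(\ph),T\,\cdot\ra.
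\end{equation}
\end{theorem}
\begin{proof}
We deform the square $Q_0$ into $Q_\sigma$. By Theorem~\ref{local}, $Z$ has curvature at least $\sigma$. By strict convexity, $\alpha=x^*(v)$ and $\beta=v^*(x)$ lie in $(-1,1)$. Using the functions associated with $E_\kappa$, where $0\le\kappa\le\sigma$, define
\[
F_\kappa(\theta,\ph)=\big(\la z^*(\theta),iz(\ph)\ra,\ \la iz^*(\ph),z(\theta)\ra\big)\qquad(\theta,\ph\in I).
\]
Suppose that $F_\kappa(\theta,\ph)=(\alpha,\beta)$. Then the map $T\colon Z\to E_\kappa$ defined by the first two equalities in \eqref{touch} satisfies the other two. It is bijective because $\alpha\beta\ne1$. Call $\kappa$ \emph{admissible} if there is such a pair $(\theta,\ph)$ with $\|T\|\le1$.

Since $F_0(\theta,\ph)=(-\tan\ph,\tan\theta)$, the value $0$ is admissible, with $T=x^*+iv^*$. By Proposition~\ref{exist}, the admissible values form a closed set. Let $\kappa$ be the largest one, with associated $\theta,\ph,T$, and suppose that $\kappa<\sigma$.

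We first check that $|\theta|,|\ph|<\pi/4$. This is clear if $\kappa=0$. If $\kappa>0$, apply Lemma~\ref{roll} to the right side and, after a rotation, to the top side. It shows that $T(B_Z)$ meets the left and right sides only at $\pm Tx$, and the other two sides only at $\pm Tv$. If $Tx$ or $Tv$ were a vertex, we would get $Tx=\pm Tv$, which is impossible.

By \eqref{der}, the Jacobian determinant of $F_\kappa$ is
\[
\Big(\frac{r(\theta)r(\ph)}{H(\theta)H(\ph)}\Big)^2\Big[\cos^2\big(\gamma(\theta)-\gamma(\ph)\big)-\gamma'(\theta)\gamma'(\ph)\cos^2(\theta-\ph)\Big].
\]
It is positive because $0\le\gamma'<1$. For $\kappa'>\kappa$ close to $\kappa$, the implicit function theorem with a continuous parameter gives solutions of $F_{\kappa'}=(\alpha,\beta)$ that tend to $(\theta,\ph)$ as $\kappa'\to\kappa$. The norms of the corresponding maps $T'\colon Z\to E_{\kappa'}$ tend to $1$. Hence $\kappa'\|T'\|^2<\sigma$ when $\kappa'$ is close enough to $\kappa$. Lemma~\ref{roll}, applied to the right and top sides, together with \eqref{Q} now gives $\|T'\|\le1$. So $\kappa'$ is admissible, a contradiction. Therefore $\kappa=\sigma$.
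\end{proof}

\begin{corollary}\label{two}
Let $0<\sigma\le1$. A normed space $X$ satisfies \eqref{A} if and only if, for all $x,v\in X$, there is a linear map $T\colon\operatorname{span}\{x,v\}\to E_\sigma$ with $\|T\|\le1$, $\|Tx\|=\|x\|$ and $\|Tv\|=\|v\|$. In that case,
\[
\delta_X(\eps)\ge\delta_{E_\sigma}(\eps)\quad(0\le\eps\le2),\qquad\rho_X(\tau)\le\rho_{E_\sigma}(\tau)\quad(\tau>0).
\]
\end{corollary}
\begin{proof}
Under \eqref{A}, the map exists by Theorem~\ref{comp}, the case of dependent vectors being trivial. Conversely, suppose that such maps exist, and let $x,y\in B_X$. The map for the pair $x+y,\ x-y$ gives $\delta_X\ge\delta_{E_\sigma}$, so \eqref{A} holds by Proposition~\ref{model}. The map for the pair $x+\tau y,\ x-\tau y$ gives $\rho_X\le\rho_{E_\sigma}$.
\end{proof}

\section{The Best Parameter of Strong Quasiconvexity}

In this section, we use Theorem~\ref{comp} to reduce the computation of $s(\sigma)$ to a problem about chords of $Q_\sigma$. The first lemma is a special case of the first-order characterizations in \cite{MA,VNC}. We include a short proof.

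\begin{lemma}\label{first}
Let $\mu>0$. Then $\sigma_*(X)\ge\mu$ if and only if
\begin{equation}\label{supp}
1-x^*(y)\ge\frac\mu2\|x-y\|^2
\end{equation}
whenever $x^*$ norms a unit vector $x$ and $y\in B_X$.
\end{lemma}
\begin{proof}
For necessity, use $x^*(x+\lambda(y-x))\le1-\frac\mu2\lambda(1-\lambda)\|x-y\|^2$ and let $\lambda\to0$.

Conversely, assume \eqref{supp}, which makes $X$ strictly convex. Take distinct $x,y\in B_X$ and $0<\lambda<1$. Put $w=\lambda x+(1-\lambda)y$, $v=(x-y)/\|x-y\|$ and $M=\max\{\|x\|,\|y\|\}$. For $\ell\ge\|w\|$, write
\[
\{t:\|w+tv\|\le\ell\}=[-a(\ell),b(\ell)].
\]
The functions $a,b$ are nonnegative, continuous and concave. By strict convexity, $ab=0$ at $\ell=\|w\|$.

For $\ell>\|w\|$, let $u$ norm $(w+bv)/\ell$. Applying \eqref{supp} to this point and $(w-av)/\ell$ gives $u(v)\ge\mu(a+b)/(2\ell)$. Also $\ell'\ge\ell+(b(\ell')-b(\ell))u(v)$ for $\ell'>\ell$. Hence $b'\le2\ell/(\mu(a+b))$ almost everywhere. The same bound holds for $a'$, so $(ab)'\le2\ell/\mu$. Consequently,
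\[
\lambda(1-\lambda)\|x-y\|^2\le a(M)b(M)\le\frac{M^2-\|w\|^2}\mu\le\frac2\mu(M-\|w\|).\qedhere
\]
\end{proof}

The next three lemmas concern $E_\sigma$ with $0<\sigma<1$. Put
\[
P=\frac{1-\tan\eta(\pi/4)}{r(\pi/4)^2},\qquad
R(\theta,\ph)=\frac{2\big(1-\la z^*(\theta),z(\ph)\ra\big)}{\|z(\theta)-z(\ph)\|^2}\quad\Big(-\frac\pi4\le\ph<\theta\le\frac\pi4\Big).
\]
We will show that the worst chord joins two adjacent vertices. We start with symmetric chords.

\begin{lemma}\label{sym}
For $0<\theta\le\pi/4$, we have $P=R(\pi/4,-\pi/4)\le R(\theta,-\theta)<\sigma$.
\end{lemma}
\begin{proof}
Let $Y=r\sin\theta$ and $p=\sin\gamma/H$ be the imaginary parts of $z$ and $z^*$. Since $\|i\|=1$,
\[
R(\theta,-\theta)=\frac pY=\frac{1-\tan\eta/\tan\theta}{r^2}.
\]
By \eqref{ode} and \eqref{der}, $Y$ is increasing in $\theta$ and
\begin{equation}\label{dp}
\frac1\sigma\frac{dp}{dY}=\frac{1-\tan\gamma\tan\eta}{r(\gamma)^2}=\frac{1-pY}{r(\gamma)^2\cos^2\gamma}.
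\end{equation}
The middle expression is positive and decreases strictly from $1$, because $\gamma$, $\eta$ and $r$ increase. Hence $p/Y$ decreases strictly from $\sigma$.
\end{proof}

\begin{lemma}\label{side}
We have $R(\theta,\ph)\ge P$ whenever $-\pi/4\le\ph<\theta\le\pi/4$.
\end{lemma}
\begin{proof}
Put $n_1=\gamma(\ph)$ and $n_2=\gamma(\theta)$. The chord $z(\theta)-z(\ph)$ is a positive multiple of $ie^{i\nu}$ for some $\nu\in(n_1,n_2)$. The real part of $z$ is even and strictly decreasing on $[0,\pi/4]$, so $\nu$ has the sign of $\theta+\ph$. The gradient of the norm at $ie^{i\nu}$ has direction $ie^{ic}$, where $c=\gamma(\nu)$. Set
\[
T_1=\tan(n_1-c),\qquad T_0=\tan(\nu-c)=\tan\eta(\nu),\qquad T_2=\tan(n_2-c).
\]
Logarithmic differentiation shows that $\partial R/\partial\ph$ is a positive multiple of
\[
\frac{2\cos(n_1-c)}{\cos(\nu-c)}-\frac{\sin(n_2-n_1)}{\sin(n_2-\nu)}=\frac{\cos(n_1-c)}{\cos(\nu-c)}\cdot\frac{T_1+T_2-2T_0}{T_2-T_0}.
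\]
We claim that, for $\nu\ne0$, the number $T_1+T_2-2T_0$ has the sign of $\nu$. This will prove the lemma. Indeed, it gives $R(\theta,\ph)\ge R(\theta,-\theta)\ge P$ when $\theta>0$. When $\theta\le0$, it gives $R(\theta,\ph)\ge\lim_{\ph'\to\theta^-}R(\theta,\ph')$, and this limit equals $\sigma>P$ by \eqref{k}.

To prove the claim, we may assume by reflection that $\nu>0$. The chord is orthogonal to $e^{i\nu}$, so $\int_{n_1}^{n_2}k(n)\sin(n-\nu)\,dn=0$. In the variable $T=\tan(n-c)$, this reads
\[
\int_{T_1}^{T_2}W(T)(T-T_0)\,dT=0,\qquad W(T)=k(n)\cos^3(n-c).
\]
The inequality $T_2-T_0>T_0-T_1$ will therefore follow once we show that
\begin{equation}\label{W}
W(T_0+S)<W(T_0-S)\quad\text{whenever }S>0\text{ and }T_0\pm S\in[T_1,T_2].
\end{equation}

Write the angles corresponding to $T_0\pm S$ as $n_\pm=n_0\pm\psi$. Since $T_0>0$, we have $n_0>c>0$. Put $\zeta=\tan(n_0-c)\tan\psi$. As $(n_0-c)+\psi<\pi/4$, we have $0<\zeta\le\tan^2(\pi/8)<1/5$. The addition formula for the tangent gives
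\[
\tan(n_0-c)=T_0(1-\zeta^2)\cos^2\psi.
\]
In particular $n_0\le\nu$, so $T_0\ge\frac67(1-\sigma)n_0$ by Lemma~\ref{est}. Using $\sin2\psi\ge4\psi/\pi$ and $3\cdot\frac67\cdot\frac{24}{25}>2$, we get
\begin{equation}\label{gain}
3\log\frac{\cos(n_--c)}{\cos(n_+-c)}=3\log\frac{1+\zeta}{1-\zeta}\ge6\zeta=3T_0(1-\zeta^2)\sin2\psi>\frac8\pi(1-\sigma)n_0\psi.
\end{equation}
On the other hand, $k$ is even and $h'(n)/h(n)=\tan\eta(\gamma^{-1}(n))$. For $0\le n\le\gamma(\pi/4)$, formula \eqref{k} gives
\[
(\log k)'(n)=2\tan\eta(n)-\tan\eta(\gamma^{-1}(n))\le\tan\eta(n)\le\frac4\pi(1-\sigma)n.
\]
Integrating from $|n_-|$ to $n_+$ yields $\log\big(k(n_+)/k(n_-)\big)\le\frac8\pi(1-\sigma)n_0\psi$. Together with \eqref{gain}, this proves \eqref{W}.
\end{proof}

\begin{lemma}\label{chord}
Let $\theta,\nu\in I$, and suppose that $x=z(\theta)$ and $v=iz(\nu)$ are linearly independent. If $\eps>0$ and $x-\eps v\in Q_\sigma$, then $\la z^*(\theta),v\ra\ge P\eps/2$.
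\end{lemma}
\begin{proof}
We may take $\eps$ maximal, so that $y=x-\eps v$ is a boundary point. Since $\la y,e^{i\nu}\ra=\la x,e^{i\nu}\ra>0$, the polar angle $\ph$ of $y$ satisfies $-3\pi/4<\ph<\theta$. If $\ph\ge-\pi/4$, Lemma~\ref{side} applies. Assume that $\ph<-\pi/4$, and put
\[
y_0=z(-\pi/4),\qquad L=\frac{r(\nu)^2}{PH(\theta)},\qquad\Psi(\xi)=|x-\xi|^2-2L\la x-\xi,e^{i\gamma(\theta)}\ra.
\]
Since $\eps=|x-y|/r(\nu)$, the assertion is equivalent to $\Psi(y)\le0$.

First, $\Psi(y_0)\le0$. This is trivial if $x=y_0$. Otherwise $x-y_0$ has direction $ie^{i\nu_0}$ with $\nu_0\le0$, and $\nu\le\nu_0$ by convexity. Hence $r(\nu_0)\le r(\nu)$, and the inequality follows from $R(\theta,-\pi/4)\ge P$.

Next, $\Psi(\xi)=|\xi|^2+2\la\xi,w\ra+\text{const}$, where $w=Le^{i\gamma(\theta)}-x$. We claim that $\la w,e^{\pm i\pi/4}\ra\ge0$. Evaluate $r,\gamma,\eta$ at $\theta$. Since $P\le(1-\tan|\eta|)/r^2$ and $r(\nu)\ge1$, we have
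\[
L\ge\frac r{\cos\eta-\sin|\eta|}\ge r.
\]
For $\theta\ge0$, the claim now follows from
\[
\cos\Big(\frac\pi4+\gamma\Big)\ge\cos\Big(\frac\pi4+\theta\Big)\ge0,\qquad
\cos\Big(\frac\pi4-\gamma\Big)\ge\cos\Big(\frac\pi4-\theta\Big)(\cos\eta-\sin\eta).
\]
The case $\theta<0$ is symmetric.

Finally, $|y|\le|y_0|$, and the position of $y$ gives
\[
\la y,e^{i\pi/4}\ra\le0=\la y_0,e^{i\pi/4}\ra,\qquad\la y,e^{-i\pi/4}\ra\le|y_0|=\la y_0,e^{-i\pi/4}\ra.
\]
Thus $\la y,w\ra\le\la y_0,w\ra$, and $\Psi(y)\le\Psi(y_0)\le0$.
\end{proof}

These lemmas and the comparison theorem give our main result.

\begin{theorem}\label{main}
Let $0<\sigma\le1$, and let $r,\gamma$ solve \eqref{sys}. Then
\[
s(\sigma)=\sigma_*(E_\sigma)=\frac{1-\tan\big(\pi/4-\gamma(\pi/4)\big)}{r(\pi/4)^2}.
\]
That is, the norm of every space satisfying \eqref{A} is strongly quasiconvex on the unit ball with this parameter, and the norm of $E_\sigma$, which satisfies \eqref{A}, admits no larger one.
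\end{theorem}
\begin{proof}
The right side is $P$. For $\sigma=1$ the body $Q_1$ is the Euclidean disc, so $R\equiv P=1$ and Lemma~\ref{chord} holds in this case too.

Let $X$ satisfy \eqref{A}. Let $x^*$ norm a unit vector $x$, and take $y\in B_X\setminus\{x\}$. Write $y=x-\eps v$ with $\|v\|=1$ and $0<\eps\le2$. If $v$ is a multiple of $x$, then $v=x$ and $1-x^*(y)=\eps\ge P\eps^2/2$. Otherwise, take $T$ from Theorem~\ref{comp}. Since $Tx-\eps Tv\in Q_\sigma$, Lemma~\ref{chord} gives
\[
1-x^*(y)=\eps\la z^*(\theta),Tv\ra\ge\frac P2\eps^2.
\]
By Lemma~\ref{first}, $\sigma_*(X)\ge P$.

The plane $E_\sigma$ satisfies \eqref{A} by Proposition~\ref{model}, and Lemma~\ref{first} gives $\sigma_*(E_\sigma)\le R(\pi/4,-\pi/4)=P$.
\end{proof}

By homogeneity, the best parameter on the ball of radius $c$ is $s(\sigma)/c$.

\section{Some Estimates and Counterexamples}

Here we estimate $s(\sigma)$ and then show that the loss also occurs in infinite dimensions.

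\subsection{The Size of the Loss}

We keep the notation $p,Y$ from Lemma~\ref{sym} and put $Y_1=Y(\pi/4)$. By Theorem~\ref{main}, $s(\sigma)/\sigma$ is the mean value of \eqref{dp} over $0\le Y\le Y_1$.

\begin{proposition}\label{bounds}
We have $s(1)=1$, and $0.9\,\sigma<s(\sigma)<\sigma$ for $0<\sigma<1$. Moreover,
\begin{align*}
s(\sigma)&=\sigma-\frac{\sigma^2}3+O(\sigma^3)&&\text{as }\sigma\to0,\\
s(\sigma)&=1-\Big(\frac\pi4+\frac{\pi^2}{16}\Big)(1-\sigma)+O\big((1-\sigma)^2\big)&&\text{as }\sigma\to1.
\end{align*}
\end{proposition}
\begin{proof}
The value $s(1)$ and the upper bound follow from Theorem~\ref{main} and Lemma~\ref{sym}. By Lemma~\ref{est}, $Y_1^2\le2^{-\sigma}$ and $r(\gamma)\cos\gamma\le\cos^\sigma\gamma$. Since $Q_\sigma$ contains the Euclidean unit disc, $H\ge1$ and $p\le\sin\gamma$. Write $p=tY$, where $0\le t\le\sigma$. Then \eqref{dp} gives
\[
\frac1\sigma\frac{dp}{dY}\ge(1-pY)(1+\sigma p^2)\ge1-(t-\sigma t^2)Y^2-\sigma^4Y^4.
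\]
Therefore
\[
1-\frac{s(\sigma)}\sigma\le\frac{2^{-\sigma}}3\max_{0\le t\le\sigma}(t-\sigma t^2)+\frac{\sigma^44^{-\sigma}}5.
\]
We bound the right side using $\sigma2^{-\sigma}\le1/2$.

If $\sigma^2\le1/2$, it is at most $2^{-\sigma}(\sigma-0.7\sigma^3)/3$. The tangent line at $\sigma=1/2$ gives $0.3\cdot2^\sigma\ge0.276+0.294\sigma$, and the maximum of $0.706\sigma-0.7\sigma^3$ on $[0,1]$ is less than $0.274$. So the bound is less than $0.1$.

If $\sigma^2\ge1/2$, it is at most $2^{-\sigma}/(12\sigma)+\sigma^2/20$. This function is convex and is less than $0.098$ at both $\sigma=1/\sqrt2$ and $\sigma=1$. The lower bound is proved.

As $\sigma\to0$, we have $\gamma=O(\sigma)$ uniformly. Hence $Y_1=1+O(\sigma)$ and $r(\gamma)\cos\gamma=1+O(\sigma^2)$. Formula \eqref{dp} gives first $p=\sigma Y+O(\sigma^2)$ and then $dp/dY=\sigma-\sigma^2Y^2+O(\sigma^3)$. Averaging yields the first expansion.

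As $\sigma\to1$, Lemma~\ref{est} gives $\eta=(1-\sigma)\theta+O((1-\sigma)^2)$, so $r^2=1+(1-\sigma)\theta^2+O((1-\sigma)^2)$. Substituting in Theorem~\ref{main} yields the second expansion.
\end{proof}

\begin{example}
We show that $s(\sigma)<0.93\,\sigma$ for $\sigma=1/2$. By Lemma~\ref{est}, $3\theta/7\le\eta\le\theta/2\le\gamma$ on $[0,\pi/4]$. Since $\gamma+\eta=\theta$ and $\tan t\ge t+t^3/3$, we get
\[
\tan\gamma\tan\eta\ge\frac{12}{49}\theta^2\Big(1+\frac{\theta^2}6\Big),\qquad r(\gamma)^2\ge1+\frac37\gamma^2\ge1+\frac3{28}\theta^2.
\]
These bounds show that the quantity in \eqref{dp} is at most $1-0.35\,\theta^2$.

The function $(1/\theta-\cot\theta)/\theta$ is increasing and is less than $3/7$ at $\pi/4$. Thus $(\log Y)'=\cot\theta+\tan\eta\ge1/\theta$, and so $\theta\ge\frac\pi4Y/Y_1$. Averaging over $Y$ gives
\[
\frac{s(1/2)}{1/2}\le1-0.35\cdot\frac{\pi^2}{48}<0.93.
\]
Hence the constant $1/2$ in \cite[Theorem~3.6]{NS} can be raised to $0.9$, but not to $0.93$.
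\end{example}

\subsection{Extremal Spaces in Infinite Dimensions}

\begin{example}
Let $0<\sigma\le1/16$, let $\mathcal H$ be a Hilbert space, and equip $X=E_\sigma\times\mathcal H$ with the norm $(\|x\|^{4/3}+\|y\|^{4/3})^{3/4}$. We show that $X$ satisfies \eqref{A}. Since $X$ contains $E_\sigma$, it then follows that $\sigma_*(X)=s(\sigma)<\sigma$.

As \eqref{A} passes to subspaces, we may assume that $\dim\mathcal H\ge2$. Take unit vectors $u=(u_1,u_2)$ and $q=(q_1,q_2)$ in $X^*$ such that $u_j,q_j$ are linearly independent for $j=1,2$. Such pairs are dense among pairs of unit vectors. Put $A_j(t)=\|u_j+tq_j\|$ and
\[
A(t)=\|u+tq\|=(A_1^4+A_2^4)^{1/4},\qquad\lambda=\frac{A_1^4}{A^4},\qquad a=\frac{\|q_1\|}{A_1},\qquad b=\frac{\|q_2\|}{A_2}.
\]
By \eqref{AA}, $A_1''/A_1\le a^2/\sigma$ and $A_2''/A_2\le b^2$ almost everywhere. Therefore
\begin{align*}
\sigma\frac{A''}A&=\sigma\lambda\frac{A_1''}{A_1}+\sigma(1-\lambda)\frac{A_2''}{A_2}+3\sigma\lambda(1-\lambda)\Big(\frac{A_1'}{A_1}-\frac{A_2'}{A_2}\Big)^2\\
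&\le\lambda\big(1+6\sigma(1-\lambda)\big)a^2+7\sigma(1-\lambda)b^2.
\end{align*}
For $\sigma\le1/16$, we have
\[
\lambda\big(1+6\sigma(1-\lambda)\big)^2+49\sigma^2(1-\lambda)\le\lambda+(1-\lambda)(12\sigma+58\sigma^2)\le1.
\]
The Cauchy--Schwarz inequality now gives $\sigma A''/A\le(\lambda a^4+(1-\lambda)b^4)^{1/2}=A^{-2}$. Integrating twice and using density, we obtain $\rho_{X^*}(\tau)\le\tau^2/(2\sigma(1-\tau))$ for $0<\tau<1$. Formula \eqref{lind} with $\tau=\sigma\eps/2$ yields condition (b) of Theorem~\ref{local}, and hence \eqref{A}.
\end{example}

Thus, for $\sigma\le1/16$, the value $s(\sigma)$ is attained in every finite dimension $n\ge2$ and in infinite dimensions. For $1/16<\sigma<1$, we have shown that it is attained in dimension two, and we leave open whether it is attained in higher dimensions.

\end{document}
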